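# Egalitarian Facility Location with Entrance Fees: the Power and Limits of Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the entrance fee model of Ma, Xiao, Bai and Khoussainov, an agent on a line pays her distance to the facility plus a fee that depends on where the facility is built. For one facility and the maximum cost, they left the best ratio of mechanisms that are strategyproof in expectation between 2 and 3. We show that for real-valued, lower semicontinuous fee functions the infimum of the achievable ratios is exactly 2. If the largest fee is $r$ times the smallest, the best ratio lies between $2-50/\sqrt r$ and $2-1/(2r)$.

Our mechanisms sometimes choose a location that is worse for every agent than some other location. This cannot be avoided: for $r\ge2$, the best ratio without such outcomes is exactly $3-2/r$, and so is the best deterministic ratio. Infinite fees change the answer. For finitely many free candidate locations, with all others forbidden, we place the best ratio between $7/3$ and $20/7$. This answers negatively the question of Tang, Wang, Zhang and Zhao of whether 2 is attainable there.

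## 1 Introduction

A facility location game asks a planner to serve agents on a line whose positions are private. The planner wants truthful reports and a good location, and cannot make payments. Moulin [10] characterized the strategyproof rules for single-peaked preferences, and Procaccia and Tennenholtz [12] proposed comparing rules by their approximation ratios. For one facility and the maximum cost, they proved that the best deterministic ratio is 2 and the best randomized ratio is $3/2$. The latter is attained by the *left-right-middle* mechanism, which picks each extreme report with probability $1/4$ and their midpoint with probability $1/2$. The advantage of randomization vanishes asymptotically on trees [1] and in high dimension [5].

Several papers restrict the facility to given candidate locations. For the total cost on the line, Feldman, Fiat and Golomb [3] showed that randomization improves the best ratio from 3 to 2. For the maximum cost, Tang et al. [13] proved a tight deterministic bound of 3 and a randomized lower bound of 2. They observed that choosing a random agent's nearest candidate cannot beat 3, and asked for a mechanism matching their lower bound. In a related two-facility model, Kanellopoulos and Voudouris [6] recently showed that mixtures of deterministic strategyproof mechanisms cannot beat 3.

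**Facility location games with entrance fees.** Ma et al. [8] attach a public fee $e(\ell)$ to every location $\ell$. Candidate locations are the special case of fees in $\{0,+\infty\}$. Their bounds are parameterized by the ratio $r_e$ of the largest fee to the smallest.

For the maximum cost, they showed that the optimal location of the leftmost agent has ratio $\max\{2,3-2/r_e\}$, and they gave no better randomized mechanism. Their randomized lower bound is 2 when infinite fees are allowed, and is below $1.3$ for every finite $r_e$. They noted that left-right-middle loses strategyproofness in their model, and left these gaps open.

| Mechanisms | Fee functions | Previous upper bound | Upper bound | Lower bound |
|---|---|---|---|---|
| Deterministic | $r_e=r\in[2,\infty)$ | $3-2/r$ | $3-2/r$ [8] | $3-2/r$ (Thm. 1) |
| Randomized, weakly efficient | $r_e=r\in[2,\infty)$ | $3-2/r$ | $3-2/r$ [8] | $3-2/r$ (Thm. 5) |
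| Randomized | $r_e=r<\infty$ | $\max\{2,3-2/r\}$ | $2-\frac1{2r}$ (Thm. 3) | $2-\frac{50}{\sqrt r}$ (Thm. 4) |
| Randomized | real-valued | $3$ | $2+\varepsilon$ (Thm. 2) | $2$ (Thm. 4) |
| Randomized | finitely many free candidates | $3$ | $20/7$ (Thm. 6) | $7/3$ (Thm. 7) |

*Table 1: Worst-case ratios for one facility and the maximum cost, for any $n\ge2$ and lower semicontinuous fees. Weak efficiency is defined in Section 2.*

**Contribution.** Table 1 lists the results. The main one is a $(2+\varepsilon)$-approximation whenever the locations of finite fee form an unbounded set. The mechanism keeps most of its probability near the agents, and places a small probability to the right of their preferred locations. An agent who pulls the facility towards herself also pushes this tail further out, and so pays for her influence.

Using waste in place of payments is familiar from money burning [4] and partial allocation [2]. The difficulty here is that the waste is public: one tail must charge the correct price to both extreme agents at once. We achieve this by an explicit recursion on finite sets of locations. General fee functions are then handled by compactness, so we claim no running time for them. Together with the lower bounds, this shows the following.

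> *For $r_e\ge2$, randomization improves the worst-case ratio only by using outcomes that the agents would unanimously reject.*

Section 2 gives the model and Section 3 the structural tools. Section 4 treats finite fees, and Section 5 treats candidate locations. Section 6 lists what remains open.

## 2 Model

There are $n\ge2$ agents, with position profile $\mathbf x\in\mathbb R^n$. A public *entrance fee function* $e:\mathbb R\to[0,+\infty]$ is given. A location is *permitted* if its fee is finite, and we assume that one exists. An agent at $t$ has cost
$$\mathrm{cost}(t,\ell)=|t-\ell|+e(\ell)$$
for a facility at $\ell$.

Throughout, $e$ is lower semicontinuous. This guarantees that optimal locations exist, as is assumed in [8]. The optimal cost $g(t)=\min_\ell\mathrm{cost}(t,\ell)$ is 1-Lipschitz. Let $e_{\min}=\inf e$, $e_{\max}=\sup e$ and $r_e=e_{\max}/e_{\min}$, with $r_e=1$ for constant $e$.

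For a given $e$, a *randomized mechanism* $f$ maps profiles to lotteries over locations, and an agent's cost is her expected cost. The mechanism is *strategyproof* if no agent can lower her cost by misreporting. It is *weakly efficient* if it almost surely avoids every location to which all agents strictly prefer one and the same other location.

Let $MC(\mathbf x,\ell)=\max_i\mathrm{cost}(x_i,\ell)$, and let $OPT(\mathbf x)$ be its minimum over $\ell$. The mechanism has *ratio* $\rho$ if
$$MC(\mathbf x,f(\mathbf x)):=\mathbb E_{\ell\sim f(\mathbf x)}MC(\mathbf x,\ell)\le\rho\, OPT(\mathbf x)\quad\text{for all }\mathbf x .$$

We write $z=(x_{\min}+x_{\max})/2$ for the midpoint of a profile and $w=(x_{\max}-x_{\min})/2$ for its half-width. Then
$$MC(\mathbf x,\ell)=w+\mathrm{cost}(z,\ell),\qquad OPT(\mathbf x)=w+g(z).\tag{1}$$

**Remark 1.** It suffices to prove lower bounds for two agents. Given a strategyproof mechanism for $n$ agents, let agents $2,\dots,n$ make a common report. The resulting two-agent mechanism keeps the ratio, and stays deterministic or weakly efficient if the original was. It is strategyproof, because co-located agents can change their reports one at a time without ever gaining (see Lu et al. [7]).

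## 3 Structural Properties

### 3.1 Sites and Thresholds

A *site* is a location $\ell$ that is the unique optimal location of an agent at $\ell$. Put $u(\ell)=\ell+e(\ell)$ and $v(\ell)=\ell-e(\ell)$.

**Lemma 1.** *Every position has an optimal location that is a site. The functions $u$ and $v$ are strictly increasing on the sites. On the closure of the set of sites, $e=g$.*

*Proof.* Among the optimal locations for $t$, take one of least fee, say $\ell$. If some $\ell'\ne\ell$ had $\mathrm{cost}(\ell,\ell')\le e(\ell)$, it would be optimal for $t$ and have a smaller fee. So $\ell$ is a site.

Distinct sites satisfy $|e(\ell)-e(\ell')|<|\ell-\ell'|$, which gives the second claim. Finally, $e\ge g$ everywhere, and the set $\{e\le g\}$ is closed and contains the sites. ∎

Fix a finite list of sites $\ell_0<\dots<\ell_K$, with values $e_k,u_k,v_k$. For $1\le k\le K$ define
$$a_k=u_k-u_{k-1}>0,\qquad b_k=v_k-v_{k-1}>0,$$
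and define the *threshold*
$$m_k=\frac{v_{k-1}+u_k}2=\ell_{k-1}+\frac{a_k}2=\ell_k-\frac{b_k}2 .$$
The difference $\delta_k(t)=\mathrm{cost}(t,\ell_k)-\mathrm{cost}(t,\ell_{k-1})$ is nonincreasing in $t$. Explicitly,
$$\delta_k(t)=\begin{cases}a_k,&t\le\ell_{k-1},\\ 2(m_k-t),&\ell_{k-1}\le t\le\ell_k,\\ -b_k,&t\ge\ell_k.\end{cases}\tag{2}$$

The *favorite* of $t$ is an index $\varphi(t)\in\{0,\dots,K\}$ such that $m_k\le t$ for $k\le\varphi(t)$ and $m_k\ge t$ for $k>\varphi(t)$. Ties are broken by any fixed rule. The map $\varphi$ is nondecreasing, and $\ell_{\varphi(t)}$ is a best listed site for $t$. We call $t$ *covered* if this site is optimal for $t$ among all locations.

The *state* of a profile is $(i,j)=(\varphi(x_{\min}),\varphi(x_{\max}))$. If a mechanism depends only on the state, let $h^{ij}(t)$ denote the cost of position $t$ in state $(i,j)$.

**Lemma 2.** *An agent at $t$ cannot gain by misreporting if, for all $i<j$,*

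- *$h^{ij}(t)-h^{i,j-1}(t)$ is nonnegative when $\varphi(t)<j$ and nonpositive when $\varphi(t)\ge j$;*
- *$h^{ij}(t)-h^{i+1,j}(t)$ is nonpositive when $\varphi(t)\le i$ and nonnegative when $i<\varphi(t)\le j$.*

*Proof.* Suppose her report changes the state from $(i,j)$ to $(i',j')$. First expand $(i,j)$, one index at a time, to $(\min\{i,i'\},\max\{j,j'\})$. Since $i\le\varphi(t)\le j$, no step lowers her cost.

Then contract to $(i',j')$. A contraction on the right is needed only if $\varphi(t)=j$, and one on the left only if $\varphi(t)=i$. So these steps do not lower her cost either. ∎

### 3.2 Weights from Convex Hulls

The next lemma supplies the bounds that we will impose on the mechanism's probabilities. Fix $\eta\in(0,1/2]$.

**Lemma 3.** *There are numbers $R^i_k\in[\eta,\frac12]$ for $0\le i<k\le K$, and $L^j_k\in[0,\frac12]$ for $1\le k\le j\le K$, with the following properties.*

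*(a) $R^i_{i+1}=L^j_j=\frac12$. The number $R^i_k$ is nonincreasing in $k$ and nondecreasing in $i$. The number $L^j_k$ is nondecreasing in $k$ and nonincreasing in $j$.*

*(b) For $i<j$,*
$$v_i+\sum_{k=i+1}^jR^i_kb_k\ge m_{i+1}-e_j,\qquad u_j-\sum_{k=i+1}^jL^j_ka_k\le m_j+e_i .$$

*(c) For $i<s<j$,*
$$\sum_{k=s+1}^jR^{s-1}_ka_k\le e_s+\eta(u_j-u_s),\qquad \sum_{k=i+1}^sL^{s+1}_kb_k\le e_s .$$

*Proof.* Consider the lower convex hull of the points $(v_c,e_c)$ with $p\le c\le K$. For $k>p$, let $\sigma^p_k\ge0$ be the negative part of its slope over $[v_{k-1},v_k]$. Set
$$R^i_{i+1}=\tfrac12,\qquad R^i_k=\max\{\eta,\sigma^{i+1}_k\}\quad(k\ge i+2).$$
For $c<d$ we have
$$2(e_c-e_d)=(v_d-v_c)-(u_d-u_c)<v_d-v_c,\tag{3}$$
so $\sigma^p_k\le\frac12$.

By convexity, $\sigma^p_k$ is nonincreasing in $k$. Adding a point on the left replaces an initial part of the hull by one segment, whose slope is at least that of each replaced edge. So $\sigma^p_k$ is nondecreasing in $p$. This proves (a) for $R$.

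The hull starts at height $e_p$ and has height at most $e_j$ at $v_j$. Hence $\sum_{k=p+1}^j\sigma^p_kb_k\ge e_p-e_j$. Taking $p=i+1$ and using $m_{i+1}=v_i+b_{i+1}/2+e_{i+1}$ gives (b).

On a descending hull edge from vertex $c$ to vertex $d$, (3) gives $u_d-u_c\le v_d-v_c$. That edge therefore contributes at most $e_c-e_d$ to $\sum_{k>s}\sigma^s_ka_k$. These contributions telescope to at most $e_s$. Since $R^{s-1}_k\le\eta+\sigma^s_k$ for $k>s$, (c) follows.

To obtain $L$, apply the same construction with $\eta=0$ to the reflected line. Reflection exchanges $u$ with $-v$ and $a$ with $b$. ∎

### 3.3 A Rigidity Property

For a two-agent mechanism $f$ with finite costs, write $H_{x,y}(t)=\mathrm{cost}(t,f(x,y))$. This is 1-Lipschitz in $t$. The next lemma limits the influence of one agent when the other, standing near $m$, can secure nearly her optimal cost. Its proof uses the standard envelope argument [9, 11].

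**Lemma 4.** *Let $f$ be strategyproof, let $m,y\in\mathbb R$ and $\tau>0$, and let $J$ be an open interval containing $[m-\tau,m+\tau]$. Let $p(\cdot,\cdot)$ be the probability that the facility lies to the left of $J$. Suppose that for all $s\in[0,\tau]$, both $f(m-s,m+\tau)$ and $f(m-s,y)$ give $J$ probability at most $\omega$. Then*
$$p(m-\tau,y)\ge p(m-\tau,m+\tau)-\frac{H_{m,y}(m)-g(m)}{2\tau}-3\omega .$$

*Proof.* Take $m=0$. For each lottery in the hypothesis, all difference quotients of $H$ on $J$ lie in $[2p-1,\,2p-1+2\omega]$.

For $y'\in\{y,\tau\}$, strategyproofness for the first agent gives $H_{-s,y'}(-s)=\min_xH_{x,y'}(-s)$. This function of $s$ is 1-Lipschitz. At each $s_0$ it touches $s\mapsto H_{-s_0,y'}(-s)$ from below. So wherever its derivative exists in $(0,\tau)$, it lies in $[1-2p-2\omega,\,1-2p]$, where $p=p(-s,y')$.

Put
$$\psi(s)=H_{-s,y}(-s)-H_{-s,\tau}(-s),\qquad \Delta(s)=p(-s,\tau)-p(-s,y).$$
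Then $\psi'\le2\Delta+2\omega$ almost everywhere. Strategyproofness for the second agent gives $H_{-s,y}(\tau)\ge H_{-s,\tau}(\tau)$. Moving the argument from $\tau$ to $-s$ yields
$$\psi(s)\ge(s+\tau)\bigl(2\Delta(s)-2\omega\bigr).$$
Consequently the derivative of $\psi(s)/(s+\tau)$ is at most $4\omega/\tau$ almost everywhere. Integrating over $[0,\tau]$, we get
$$2\Delta(\tau)-2\omega\le\frac{\psi(\tau)}{2\tau}\le\frac{\psi(0)}\tau+4\omega .$$
Finally, $\psi(0)\le H_{0,y}(0)-g(0)$. ∎

## 4 Egalitarian Version with Finite Fees

### 4.1 Deterministic Mechanisms

Ma et al. [8, Theorems 7 and 8] proved that the leftmost agent's optimal location is a strategyproof $\max\{2,3-2/r_e\}$-approximation. They also proved a deterministic lower bound of 2 for every finite max-min ratio. We first show that their upper bound is optimal. Our lower bounds place agents near thresholds, as do those in [3, 8, 13].

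**Theorem 1.** *For every finite $r\ge2$ and every $\rho<3-2/r$, there is a fee function with $r_e=r$ for which no deterministic strategyproof mechanism has ratio $\rho$.*

*Proof.* Choose $d>1/(r-1)$ with $\rho<(3+d)/(1+d)$. Let the fee be $d$ at $\pm1$ and $rd>d+1$ elsewhere. Suppose $f$ has ratio $\rho$.

Since $\rho<r$ and $\rho<(2+d)/d$, we have $f(1,1)=1$. The unique optimal location for position 2 is 1, so strategyproofness gives $f(1,2)=1$.

Let $\tau>0$ be small. At $(-\tau,2)$, the first agent can secure cost $1+\tau+d<rd$ by reporting 1. Hence $f(-\tau,2)\in\{-1,1\}$. The choice $-1$ has ratio at least $(3+d)/(1+\tau+d)>\rho$, so $f(-\tau,2)=1$.

At $(-\tau,\tau)$, the second agent can now obtain her unique optimal location by reporting 2. Thus $f(-\tau,\tau)=1$. The mirrored argument gives $f(-\tau,\tau)=-1$, a contradiction. ∎

### 4.2 Randomized Mechanisms

**Theorem 2.** *Let $e$ be lower semicontinuous with an unbounded set of permitted locations; in particular, $e$ may be any real-valued lower semicontinuous fee function. For every $\varepsilon>0$ there is a randomized strategyproof mechanism with ratio $2+\varepsilon$.*

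We first work with a finite list of sites $\ell_0<\dots<\ell_K$ and a parameter $\eta\in(0,1/2]$. For each state $(i,j)$ we construct numbers $q^{ij}_k$ for $i<k\le j$, and a level $T^{ij}$. The number $q^{ij}_k$ will be the probability that the facility is at or beyond $\ell_k$. The level describes how far the tail of probability $\eta$ is pushed to the right.

Whenever a state $(i,j)$ is fixed, we write $q,T$ for its data, $q',T'$ for those of $(i,j-1)$, and $q'',T''$ for those of $(i+1,j)$.

**Lemma 5.** *The data can be chosen so that $T^{ii}=u_i$ and, for all $i<j$:*

*(i) $q_k$ is nonincreasing in $k$, and $R^i_k\le q_k\le1-L^j_k$;*

*(ii) $q_k\ge q'_k$ for $i<k<j$, and $q_k\le q''_k$ for $i+1<k\le j$;*

*(iii) both of the following hold:*
$$T=\max\{T',u_j\}+\frac1\eta\sum_{i<k<j}(q_k-q'_k)b_k,\tag{4}$$
$$T=T''+\frac1\eta\sum_{i+1<k\le j}(q''_k-q_k)a_k.\tag{5}$$

Equation (4) sets the price for extending the state to the right. Equation (5) sets the price for extending it to the left.

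*Proof.* Note that (ii) and (iii) imply $T\ge\max\{T',T'',u_j\}$. We use induction on $j-i$. For $j=i+1$, take $q_j=\frac12$ and $T=u_j$.

Let $j\ge i+2$, and write $q^\circ,T^\circ$ for the data of $(i+1,j-1)$. Define two vectors indexed by $i+1,\dots,j$:
$$\underline q=(q'_{i+1},\dots,q'_{j-1},\,R^i_j),\qquad \overline q=(1-L^j_{i+1},\,q''_{i+2},\dots,q''_j).$$
By induction and Lemma 3(a), both are nonincreasing and satisfy the bounds in (i). Also $\underline q\le\overline q$. For the middle coordinates this is $q'_k\le q^\circ_k\le q''_k$. For the two end coordinates it follows from the bounds in (i).

Move continuously from $\underline q$ to $\overline q$ by raising the coordinates one at a time, from left to right. Every vector $q$ on this path satisfies (i) and (ii). It also has a *pivot* $\kappa\in\{i+1,\dots,j\}$ such that
$$q_k=\overline q_k\ \text{ for }k<\kappa,\qquad q_k=\underline q_k\ \text{ for }k>\kappa.\tag{6}$$

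Let $A(q)$ and $B(q)$ be the right-hand sides of (4) and (5). At the start of the path, $A(\underline q)=\max\{T',u_j\}$. We have $B(\underline q)\ge T''\ge u_j$, and by (5) for the state $(i,j-1)$,
$$B(\underline q)\ge T^\circ+\frac1\eta\sum_{i+1<k<j}(q^\circ_k-q'_k)a_k=T'.$$
So $A(\underline q)\le B(\underline q)$.

At the end of the path, (4) for the state $(i+1,j)$ gives
$$A(\overline q)\ge\max\{T^\circ,u_j\}+\frac1\eta\sum_{i+1<k<j}(q''_k-q^\circ_k)b_k=T''=B(\overline q).$$
Hence some $q$ on the path has $A(q)=B(q)$. Choose it, and let $T$ be the common value. ∎

Induction on $j$ using (4) and $q_k\ge\eta$, and downward induction on $i$ using (5), give respectively
$$\eta(T-u_j)\le\sum_{i<k\le j}(q_k-\eta)b_k,\qquad \eta(T-u_j)\le\sum_{i<k\le j}(1-q_k)a_k.\tag{7}$$
In particular,
$$T^{ij}\le u_j+(v_j-v_i)/\eta.\tag{8}$$

**The mechanism for a finite list.** Append a permitted *remote location* $\ell_{K+1}>\ell_K$ with $u_{K+1}>u_K+(v_K-v_0)/\eta$. It need not be a site, and it is not used in defining favorites. Define $a_{K+1}$ and $\delta_{K+1}$ as before. Then $\delta_{K+1}$ is nonincreasing and equals $a_{K+1}>0$ on $(-\infty,\ell_K]$.

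Extend $q=q^{ij}$ to all $1\le k\le K+1$ by
$$q_k=1\quad(k\le i),\qquad q_k=\eta\min\Bigl\{1,\frac{(T-u_{k-1})^+}{a_k}\Bigr\}\quad(k>j).$$
This vector is nonincreasing. In state $(i,j)$, the mechanism outputs the lottery $Q^{ij}$ on $\ell_0,\dots,\ell_{K+1}$ with $\Pr[\ell\ge\ell_k]=q_k$. In particular, $Q^{ii}$ is the point mass at $\ell_i$. Since $T\le u_{K+1}$ by (8), we have
$$h^{ij}(t)=\mathrm{cost}(t,\ell_0)+\sum_kq_k\delta_k(t),\qquad \sum_{k>p}q_ka_k=\eta(T-u_p)^+\quad(p\ge j).\tag{9}$$

For example, let the sites be even integers with fee 0, and let the extreme agents lie just outside $[-1,1]$. The lottery gives probability $\eta$ to $-2$, probability $1-2\eta$ to 0, and probability $\eta$ to the sites next to $1/\eta$.

**Lemma 6.** *For $i<j$,*
$$h^{ij}(m_j)=h^{i,j-1}(m_j),\qquad h^{ij}(m_{i+1})=h^{i+1,j}(m_{i+1}).\tag{10}$$
*No agent at a covered position can gain by misreporting.*

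*Proof.* We verify the conditions of Lemma 2. First consider
$$h^{ij}-h^{i,j-1}=\sum_k(q_k-q'_k)\delta_k .$$
Every coefficient is nonnegative, by (ii), by $q_j\ge\eta\ge q'_j$, and by $T\ge T'$. So this function is nonincreasing. By (2) and (9), its value at $m_j$ is
$$-\sum_{i<k<j}(q_k-q'_k)b_k+\eta(T-u_j)-\eta(T'-u_j)^+,$$
which is 0 by (4). This gives the first condition.

Next consider
$$h^{ij}-h^{i+1,j}=-\sum_{i<k\le j}(q''_k-q_k)\delta_k+\sum_{k>j}(q_k-q''_k)\delta_k.\tag{11}$$
All the differences in parentheses are nonnegative. On $(-\infty,\ell_j]$ the last sum is the constant $\eta(T-T'')$. So (11) is nondecreasing there, and it vanishes at $m_{i+1}$ by (5). This gives the second condition for $t\le\ell_j$.

It remains to treat a covered $t>\ell_j$ with $\varphi(t)=j$. Here $\delta_k(t)\le0$ for $k\le j$ and $\delta_k(t)\ge0$ for $k>j$. When $j=K$, the latter holds because $t$ is covered. Hence (11) is nonnegative. ∎

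**Lemma 7.** *Let $i<j$ and $i\le s\le j$, and put $M=\max\{\ell_s-m_{i+1},\,m_j-\ell_s\}$. Then*
$$h^{ij}(\ell_s)\le(1+2\eta)M+2e_s .$$

*Proof.* We begin with $s\in\{i,j\}$. The function $h^{ij}$ has slope $1-2q_j$ on $[\ell_{j-1},\ell_j]$, and $h^{i,j-1}$ is 1-Lipschitz. By (10) and $q_j\ge R^i_j$,
$$h^{ij}(\ell_j)-\ell_j\le h^{i,j-1}(\ell_{j-1})-\ell_{j-1}-R^i_jb_j .$$
In the same way,
$$h^{ij}(\ell_i)+\ell_i\le h^{i+1,j}(\ell_{i+1})+\ell_{i+1}-L^j_{i+1}a_{i+1}.$$
Iterate these down to $h^{ii}(\ell_i)-\ell_i=-v_i$ and $h^{jj}(\ell_j)+\ell_j=u_j$. Lemma 3(b) then gives
$$h^{ij}(\ell_j)\le\ell_j-m_{i+1}+e_j,\qquad h^{ij}(\ell_i)\le m_j-\ell_i+e_i.\tag{12}$$

Now let $i<s<j$, and let $\kappa$ be the pivot in (6).

If $\kappa\le s$, then $q_k=q'_k$ for $s<k<j$, and $q_j=R^i_j$. The functions $\delta_k$ with $k\le s$ or $k>j$ are constant on $[\ell_s,m_j]$. Comparing the values of $h^{ij}-h^{i,j-1}$ at $\ell_s$ and at its zero $m_j$, we obtain a *right step*:
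$$h^{ij}(\ell_s)-h^{i,j-1}(\ell_s)=(q_j-q'_j)a_j\le R^{s-1}_ja_j .$$

If $\kappa>s$, then $q_k=q''_k$ for $i+1<k\le s$, and $q_{i+1}=1-L^j_{i+1}$. Comparing the values of (11) at $\ell_s$ and at its zero $m_{i+1}$, we obtain a *left step*:
$$h^{ij}(\ell_s)-h^{i+1,j}(\ell_s)=L^j_{i+1}b_{i+1}\le L^{s+1}_{i+1}b_{i+1}.$$

Take whichever step applies and repeat in the smaller state, until one end of the state equals $s$. We use $m_{k+1}-m_k=(b_k+a_{k+1})/2$.

**Case 1:** the process ends in $(i_0,s)$ with $i\le i_0<s$. The left steps total at most $\sum_{k=i+1}^{i_0}b_k/2\le m_{i_0+1}-m_{i+1}$. By Lemma 3(c), the right steps total at most $e_s+\eta(u_j-u_s)$. Moreover,
$$u_j-u_s=2m_j-v_{j-1}-u_s\le2(m_j-\ell_s)\le2M .$$
Adding (12) for the final state gives $h^{ij}(\ell_s)\le\ell_s-m_{i+1}+2e_s+2\eta M$.

**Case 2:** the process ends in $(s,j_0)$ with $s<j_0\le j$. The right steps total at most $\sum_{k=j_0+1}^ja_k/2\le m_j-m_{j_0}$. By Lemma 3(c), the left steps total at most $e_s$. Adding (12) gives $h^{ij}(\ell_s)\le m_j-\ell_s+2e_s$. ∎

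**Lemma 8.** *If the midpoint $z$ of a profile is covered, the expected maximum cost is at most $(2+2\eta)\,OPT$.*

*Proof.* Let $(i,j)$ be the state and let $s=\varphi(z)$, so that $i\le s\le j$. If $i=j$, the outcome is optimal. Otherwise $x_{\min}\le m_{i+1}$ and $m_j\le x_{\max}$, so $M\le w+|z-\ell_s|$. By (1) and Lemma 7, the expected maximum cost is
$$w+h^{ij}(z)\le w+|z-\ell_s|+h^{ij}(\ell_s)\le(2+2\eta)\bigl(w+|z-\ell_s|\bigr)+2e_s.\tag{13}$$
Since $OPT=w+|z-\ell_s|+e_s$, the claim follows. ∎

*Proof of Theorem 2.* Take $\eta\le\varepsilon/2$, and let $S$ be the closure of the set of sites. After a reflection if necessary, one of two cases holds:

- (A) $S$ is unbounded above;
- (B) $S$ is bounded, and the permitted set is unbounded above.

We assign to each profile $\mathbf x$ a compact set $C(\mathbf x)$ on which $e$ is continuous.

In case (A), let $I=[x_{\min}-g(x_{\min}),\,x_{\max}+g(x_{\max})]$. This interval contains all optimal locations of the extreme agents. Choose a site $p(\mathbf x)>\max I$ such that
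$$u(p(\mathbf x))>u(\ell')+\bigl(v(\ell')-v(\ell)\bigr)/\eta\qquad\text{for all }\ell,\ell'\in S\cap I,$$
and let $C(\mathbf x)=S\cap[\min I,\,p(\mathbf x)]$. In case (B), choose one permitted $p>\max S$ satisfying this inequality for all $\ell,\ell'\in S$, and let $C(\mathbf x)=S\cup\{p\}$. Continuity of $e$ on these sets follows from Lemma 1.

The lotteries on $C(\mathbf x)$ form a compact space in the weak topology. By Tychonoff's theorem, so do the mechanisms that choose such a lottery for every $\mathbf x$. Each strategyproofness inequality, and each inequality $MC(\mathbf x,f(\mathbf x))\le(2+\varepsilon)OPT(\mathbf x)$, defines a closed subset. It therefore suffices to satisfy any finite family of these inequalities.

Such a family involves finitely many profiles. Form a list containing an optimal site for each of their positions and midpoints. In case (A), add their sites $p(\mathbf x)$ to the list, and take a sufficiently distant site as the remote location. In case (B), take $p$ as the remote location.

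By (8), the lottery at each of these profiles is supported on $C(\mathbf x)$. Lemmas 6 and 8 give the required inequalities. At all other profiles, choose arbitrary lotteries on $C(\mathbf x)$. ∎

When $r_e$ is finite, we can go strictly below 2. The next mechanism has the classical ratio $3/2$ at $r_e=1$.

**Theorem 3.** *For every lower semicontinuous $e$ with $r_e<\infty$, there is a randomized strategyproof mechanism with ratio $2-\frac1{2r_e}$.*

*Proof.* We first repair left-right-middle. For $\xi\ge0$, put probability $\frac12$ on $z$ and probability $\frac14$ on each of $z\pm(w+\xi)$. Let $E_\xi$ be the expected fee. The cost of position $t$ is
$$\tfrac12|t-z|+\tfrac12\max\{w+\xi,\,|t-z|\}+E_\xi .$$
The quantity $\xi/2+E_\xi$ is at most $e_{\max}$ at $\xi=0$, and at least $e_{\max}$ at $\xi=2e_{\max}$. Randomize between these two values of $\xi$ so that its mean is $e_{\max}$.

The cost of $t$ is then at least $\frac12(|t-z|+w)+e_{\max}$, with equality for $t\in[x_{\min},x_{\max}]$. Now $|t-z|+w$ is the distance from $t$ to the farthest report, which an agent at $t$ minimizes by reporting truthfully. So this mechanism is strategyproof. Its expected maximum cost is $\frac32w+e_{\max}$, which settles the case $r_e=1$.

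Let $r=r_e>1$, and apply Theorem 2 to $e-e_{\min}$. The resulting mechanism is also strategyproof for $e$, and its expected maximum cost is at most $(2+\varepsilon)(OPT-e_{\min})+e_{\min}$. Run it with probability $1-\theta$, and run the first mechanism with probability $\theta$. Since $w\le OPT-e_{\min}$, the expected maximum cost is at most
$$\bigl(2-\tfrac\theta2+\varepsilon\bigr)(OPT-e_{\min})+\bigl(1+\theta(r-1)\bigr)e_{\min}.$$
For $\theta$ slightly above $1/r$ and small $\varepsilon$, both coefficients are at most $2-\frac1{2r}$. ∎

**Lower bounds for randomized mechanisms.** With finite fees, a mechanism has many more options than in the two-location example of [8]. The next theorem shows that 2 is nevertheless the limit.

**Theorem 4.** *For every finite $r\ge1$ there is a fee function with $r_e=r$ for which every randomized strategyproof mechanism has ratio at least $2-50/\sqrt r$. Hence no ratio below 2 can be guaranteed for all real-valued lower semicontinuous fee functions.*

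*Proof.* The bound is trivial for $r\le2500$, so let $r>2500$. Put $d=3/(r-1)$ and $\tau=\sqrt d$. Let the fee be $d$ at $\pm1$ and $d+3$ elsewhere. Then $g(0)=g(2)=1+d$. We may assume that $f$ has ratio at most 2.

We have $H_{1,1}(1)\le2d$, and hence $H_{1,2}(2)\le H_{1,1}(2)\le g(2)+d$. Every location satisfies
$$\mathrm{cost}(0,\ell)-g(0)\le2\bigl(\mathrm{cost}(2,\ell)-g(2)\bigr).$$
Indeed, the left side is 0 at $\pm1$. Elsewhere, the two differences are at least 2 and differ by at most 2. Therefore
$$H_{0,2}(0)\le H_{1,2}(0)\le g(0)+2d .$$

For $s\in[0,\tau]$, strategyproofness and the Lipschitz property give
$$H_{-s,2}(0)\le H_{0,2}(0)+2\tau,\qquad H_{-s,\tau}(0)\le H_{-s,2}(0)+2\tau .$$
So both quantities are at most $g(0)+6\tau$. Each location in $J=(-1,1)$ costs position 0 at least $g(0)+2$. Hence both lotteries give $J$ probability at most $\omega=3\tau$.

Replacing $f(x,y)$ by $-f(-y,-x)$ if necessary, we may assume $p(-\tau,\tau)\ge(1-3\tau)/2$. Lemma 4, with $m=0$ and $y=2$, gives
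$$p(-\tau,2)\ge\tfrac12-\tfrac{23}2\tau .$$
At the profile $(-\tau,2)$, every location has maximum cost at least $1+d$, and those to the left of $J$ have at least $3+d$. The optimum is at most $1+d+\tau$. So the ratio is at least
$$\frac{2+d-23\tau}{1+d+\tau}\ge2-26\tau\ge2-\frac{50}{\sqrt r}.\qquad∎$$

We next show that wasteful outcomes are necessary. The leftmost agent's optimal location is weakly efficient, so the following bound is tight.

**Theorem 5.** *For every finite $r\ge2$ and every $\rho<3-2/r$, there is a fee function with $r_e=r$ for which no weakly efficient randomized strategyproof mechanism has ratio $\rho$.*

*Proof.* Take $d>1/(r-1)$. Let the fee be $d$ at $0,2,\dots,2K$ and $rd>d+1$ elsewhere. Let *cell* $k$ be the interval $(2k-1,2k+1)$, with the points $-1$ and $2K+1$ added to the end cells.

For agents in $[-1,2K+1]$, every location of fee $rd$ is strictly worse than a cheap location nearest to it. For agents in cells $i\le j$, every cheap location outside $[2i,2j]$ is strictly worse than the nearer endpoint. So a weakly efficient mechanism uses only $2i,2i+2,\dots,2j$.

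Suppose the first agent is in cell $k-1$ and the second is in cell $k$. Each strictly prefers her own cell's location. By strategyproofness, neither can change the lottery by moving within her cell. Hence the probability of $2k$ is a constant $\lambda_k$.

For $0<k<K$ and small $\tau>0$, consider the profile $\mathbf x^k=(2k-1-\tau,\,2k+1+\tau)$. An agent at $2k+1-\tau$ must not gain by reporting $2k+1+\tau$. So this change of report lowers the cost of position $2k+1$ by at most $2\tau$. That cost equals $1+d+2\Pr[2k-2]$.

It follows that $\Pr[2k-2]\ge1-\lambda_k-\tau$ at $\mathbf x^k$. Symmetrically, $\Pr[2k+2]\ge\lambda_{k+1}-\tau$. Thus
$$\Pr[f(\mathbf x^k)=2k]\le\lambda_k-\lambda_{k+1}+2\tau .$$
For $\mathbf x^0=(-1,1+\tau)$ and $\mathbf x^K=(2K-1-\tau,2K+1)$, the corresponding probabilities are $1-\lambda_1$ and $\lambda_K$.

These $K+1$ probabilities sum to at most $1+2K\tau$, so one of them is at most $\frac1{K+1}+2\tau$. At $\mathbf x^k$, the location $2k$ has maximum cost $1+d+\tau$, and every other cheap location has at least $3+d$. Letting $\tau\to0$ shows that the ratio is at least
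$$\frac{3+d-2/(K+1)}{1+d}.$$
This tends to $3-2/r$ as $K\to\infty$ and $d\to1/(r-1)$. ∎

## 5 Egalitarian Version with Candidate Locations

Now let the fee be 0 at finitely many candidates $\ell_0<\dots<\ell_K$ and $+\infty$ elsewhere. Every candidate is a site, every position is covered, and $a_k=b_k=\ell_k-\ell_{k-1}$. No remote location is available, but each half of the candidate set can hold the tail for the other half.

For $0\le k\le K$, let $G_k$ output $\ell_{\mathrm{med}(i,k,j)}$ in state $(i,j)$. These are median rules in the sense of [10], and they are strategyproof by Lemma 2. Each has ratio at most 3. Indeed, by (2), any candidate between $\ell_i$ and $\ell_j$ costs $z$ at most
$$\max\{\mathrm{cost}(z,\ell_i),\,\mathrm{cost}(z,\ell_j)\}\le2w+g(z).$$

**Theorem 6.** *For every finite set of free candidates, with all other locations forbidden, there is a randomized strategyproof mechanism with ratio $20/7$.*

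*Proof.* Assume $K\ge1$. Choose $c$ with $\ell_{c-1}\le(\ell_0+\ell_K)/2\le\ell_c$, and put $p=c-1$ and $\eta=1/3$. Adding the two inequalities in (7) gives $T^{ij}\le2\ell_j-\ell_i$. This is at most $\ell_K$ when $j\le p$, so these lotteries $Q^{ij}$ need no remote location.

In state $(i,j)$, let $F$ output $\ell_i$ if $i\ge p$, and $Q^{i,\min\{j,p\}}$ otherwise. Each step in Lemma 2 then leaves the lottery unchanged, replaces $\ell_{i+1}$ by $\ell_i$, or is a step treated in Lemma 6.

The only new requirement is that (11) be nonnegative for *all* $t>\ell_j$. For such $t$, we have $-\delta_k(t)=a_k$ for $k\le j$ and $\delta_k(t)\ge-a_k$ for $k>j$. So (11) is at least
$$\sum_{i<k\le j}(q''_k-q_k)a_k-\eta(T-T''),$$
which is nonnegative by (5). Hence $F$ is strategyproof.

Say that the state $(i,j)$ *crosses* $k$ if $i<k\le j$. Let $s=\varphi(z)$, and let $M$ be as in Lemma 7. If the state crosses some $k<c$, then $F$ costs position $\ell_s$ at most $\frac53M$. For $s\le p$ this follows from Lemma 7, and for $s>p$ from (12) and the Lipschitz property. As in (13), $F$ then has ratio at most $8/3$. In all other states $F$ outputs $\ell_i$, with ratio at most 3.

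The mirror image $F'$ of $F$ has the same guarantees for states that cross some $k>c$. If the state crosses $c$, the even mixture $G$ of $G_{c-1}$ and $G_c$ costs position $\ell_s$ exactly $|\ell_s-m_c|\le M$. Its ratio there is at most 2.

Run $F$, $F'$ and $G$ with probabilities $\frac37$, $\frac37$ and $\frac17$. When $i=j$, all three are optimal. Otherwise some index is crossed, and the ratio is at most $3-\frac17$. ∎

**Lower bound for randomized mechanisms.** Theorem 2 fails without the assumption that the permitted set is unbounded. We use three equally spaced candidates, the configuration that Tang et al. [13, Remark 3.4] used against percentile rules.

**Theorem 7.** *If the fee is 0 at $-2,0,2$ and $+\infty$ elsewhere, the best ratio of a randomized strategyproof mechanism is exactly $7/3$.*

*Proof.* At every profile, the rule $G_{\varphi(z)}$ is optimal. So the uniform mixture of $G_0,G_1,G_2$ has ratio at most $(1+3+3)/3=7/3$.

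Conversely, let $f$ be a strategyproof two-agent mechanism with finite ratio, and let $\tau\in(0,1)$. Then $f(\ell,\ell)=\ell$ for each candidate $\ell$. Strategyproofness gives $f(0,1-\tau)=0$ and $f(-3,-2)=-2$ with probability 1. An agent at $-1$ can use these reports, so
$$H_{-1,1-\tau}(-1)=H_{-3,-1}(-1)=g(-1)=1 .$$

Let $p(x,y)=\Pr[f(x,y)=-2]$. Apply Lemma 4 with $m=-1$, $J=(-2,0)$, $\omega=0$ and $y=1-\tau$. Apply also its mirror image, with the first agent moving to $-3$. Together they give
$$p(-3,\,-1+\tau)\le p(-1-\tau,\,-1+\tau)\le p(-1-\tau,\,1-\tau).$$

We have $H_{x,y}(1)=1+2p(x,y)$. An agent at $1-\tau$ must not gain by reporting $1+\tau$, so
$$p(-1-\tau,1-\tau)\le p(-1-\tau,1+\tau)+\tau .$$
Writing $\mathbf x=(-1-\tau,1+\tau)$ and repeating the argument on the other side, we obtain
$$\Pr[f(-3,-1+\tau)=-2]\le\Pr[f(\mathbf x)=-2]+\tau,$$
$$\Pr[f(1-\tau,3)=2]\le\Pr[f(\mathbf x)=2]+\tau .$$

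The optimal locations of $(-3,-1+\tau)$, $\mathbf x$ and $(1-\tau,3)$ are $-2$, $0$ and $2$, respectively. So the three probabilities of choosing optimally sum to at most $1+2\tau$. At each of these profiles the optimum is $1+\tau$, and every other candidate has maximum cost at least 3. Letting $\tau\to0$, the ratio is at least $\frac13\cdot1+\frac23\cdot3=\frac73$. ∎

## 6 Conclusions and Future Work

For one facility and real-valued lower semicontinuous fees, the infimum of the achievable maximum cost ratios is 2 with randomization. It is 3 for deterministic mechanisms and for weakly efficient ones. A very expensive location is therefore different from a forbidden one, because it can be used to enforce truthfulness.

Three questions remain open.

1. **Bounded sets of permitted locations.** For finitely many free candidates, the best ratio lies in $[7/3,20/7]$. With arbitrary fees on a bounded set, we know only that it lies in $[7/3,3]$.
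2. **Finite max-min ratio.** The distance of the best randomized ratio from 2 lies between order $1/r_e$ and order $1/\sqrt{r_e}$.
3. **Two facilities.** We do not know whether a similar tail improves the upper bound of 3 for the two-facility game.
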